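# NONPARAMETRIC REGRESSION ALONG ONE SPACE-FILLING CURVE BEYOND LIPSCHITZ SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A univariate Bernstein-Durrmeyer fit along a space-filling curve is known to attain the minimax MISE rate $n^{-2\alpha/(2\alpha+d)}$ for $d$-variate regression functions of smoothness $\alpha\le1$. We show that sparse cosine series attain this rate for some $\alpha>1$ along the planar Peano, Hilbert and Sierpiński curves, and for any given $\alpha<1+d/2$ along a Peano curve of large base. The bound $1+d/2$ is sharp for cosine series with nonrandom weights along measure-preserving, a.e. one-to-one curves built on a grid. One lacunary curve serves all $\alpha>0$, at the cost of a factor which can be made to grow arbitrarily slowly. After a change of the curve parameter and a tapering of the data, the upper bounds also hold for linear combinations of Bernstein-Durrmeyer estimators. The design is stratified and random. In the upper bounds for the Peano, Hilbert and Sierpiński curves it may be equidistant if $d\le3$.

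*2020 Mathematics Subject Classification:* 62G08, 42A16, 41A25.
*Keywords:* nonparametric regression, space-filling curves, Bernstein-Durrmeyer polynomials, sparse approximation.

## 1. Introduction and problem statement

Let $f$ be an unknown function on $I_d=[0,1]^d$, $d\ge2$. Fix a continuous map $\Phi$ of $I_1$ onto $I_d$ and a Borel map $\Psi\colon I_d\to I_1$ with $\Phi(\Psi(x))=x$. We observe

$$y_i=f(\Phi(t_i))+\varepsilon_i,\qquad t_i\in T_i=[(i-1)/n,\,i/n],\quad i=1,\dots,n. \tag{1}$$

The errors are independent of the design and uncorrelated, with mean zero and variance $\sigma^2\in(0,\infty)$. We use two designs, each with its empirical inner product:

- **(F)** the $t_i$ are fixed, e.g. equidistant, and $\langle y,\varphi\rangle_n=\sum_i y_i\int_{T_i}\varphi$;
- **(R)** the $t_i$ are independent, $t_i$ is uniform in $T_i$, and $\langle y,\varphi\rangle_n=n^{-1}\sum_i y_i\varphi(t_i)$.

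For $\alpha>0$ put $r=\lceil\alpha\rceil-1$. The class $H(\alpha)$ consists of the functions whose derivatives of orders $0,\dots,r$ are bounded by 1, those of order $r$ being Hölder continuous with exponent $\alpha-r$ and constant 1. The *risk* of an estimator is the supremum over $H(\alpha)$ of its mean integrated square error (MISE) on $I_d$. The benchmark is Stone's minimax rate [18],

$$\psi_n=n^{-2\alpha/(2\alpha+d)}.$$

Rafajłowicz and Skubalska-Rafajłowicz [14] proposed, under (F), the estimator $\langle y,R_N(\Psi(x),\cdot)\rangle_n$, where

$$R_N(s,t)=(N+1)\sum_{k=0}^N\binom Nk^2(st)^k\big((1-s)(1-t)\big)^{N-k}$$

is the Bernstein-Durrmeyer kernel. For the classical curves they obtained the rate $\psi_n$ when $\alpha\le1$. This restriction looks unavoidable. A curve which fills $I_d$ cannot have a Hölder exponent above $1/d$, so $f\circ\Phi$ is rough even for linear $f$.

However, $R_N$ is diagonal in the orthonormal Legendre basis $(l_k)$ of $L_2(I_1)$, and linear combinations of the $R_N$ can select any finite set of frequencies. We therefore ask: *can smoothness above 1 be recovered along one fixed curve, merely by selecting other frequencies?*

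It is convenient to start with the basis $e_0=1$, $e_k(t)=\sqrt2\cos\pi kt$, and the estimator

$$\hat f_n(x)=\sum_k w_k\,\langle y,e_k\rangle_n\,e_k(\Psi(x)). \tag{2}$$

Functions on $I_1$, including $\Phi$, are extended to even functions of period 2. The map $\theta(s)=\frac3\pi\arccos(1-2s)-1$ takes $[1/4,3/4]$ diffeomorphically onto $I_1$. Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. The Bernstein-Durrmeyer counterpart of (2) is

$$\tilde f_n(x)=\sum_N a_N\,\big\langle \chi y,\,R_N\big(\theta^{-1}(\Psi(x)),\cdot\big)\big\rangle_n . \tag{3}$$

In (3) the observations (1) are taken along $\Phi\circ\theta$, and $(\chi y)_i=\chi(t_i)y_i$. Both sums are finite. The weights are nonrandom and may depend on $n$, $\alpha$ and $\Phi$. The curve never depends on $n$.

**Remark 1.** Inside $(0,1)$ the polynomial $l_k(s)$ oscillates like $\cos(k\arccos(1-2s))$. The parameter $\theta$ aligns the two bases, and $\chi$ removes the end points.

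Section 2 reduces the problem to one of approximation. Sections 3 and 4 contain the following results, all for design (R) and, in the ranges stated there, for (F).

1) Each self-similar, measure-preserving, a.e. one-to-one curve has a critical smoothness $\alpha_*$. Below it, (2) and (3) attain $\psi_n$. Above it, (2) cannot (Theorem 1).
2) The planar Peano, Hilbert and Sierpiński curves have $\alpha_*>1$ (Theorem 2).
3) Among curves built on a grid, the supremum of $\alpha_*$ is exactly $1+d/2$. The obstruction is arithmetic (Theorems 2 and 3).
4) For every $\omega_n\to\infty$ there is one explicit curve along which (2) and (3) have risk $O(\omega_n\psi_n)$ for each $\alpha>0$. This curve is not required to preserve measure (Theorem 4).

The optimal rates that we know of for a univariate fit along a fixed curve stop at $\alpha=1$. Schmidt-Hieber [17] transfers smoothness $\alpha\le1$ through the Lebesgue curve and points out that the transfer fails for higher orders. Nagler [13] notes that no ordering of a grid preserves higher differences, and inserts interpolating bridges which depend on the resolution. Rank-1 lattices turn multivariate Fourier series into sparse univariate ones (see [8]), but the lattice also changes with the resolution. Digit expansions of smooth functions are known to be compressible in other ways, through Walsh series [4] and tensor networks [1].

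Several of our tools are borrowed. Combinations of Bernstein-Durrmeyer operators are classical [5]. The self-affine description of the Peano curve is from [9], and $L_1$ estimates for digital products appear in [7]. Section 4 joins the lattice idea with the lacunary Peano curves of Salem and Zygmund [16].

## 2. Reduction to an approximation problem

Below, $\|\cdot\|$ is the norm of $L_2(I_1)$, $\mu_d$ is the Lebesgue measure on $I_d$, and $C$ denotes constants independent of $n$ and $f$. For a finite set $\Lambda$ of indices, $D_\varphi(g,\Lambda)$ is the distance from $g$ to the span of $\{\varphi_k:k\in\Lambda\}$.

**LEMMA 1.** *Let $(\varphi_k)$ be an orthonormal basis, let $|g|\le1$, and let $y_i=g(t_i)+\varepsilon_i$. Suppose that, given the design, the errors are centred and uncorrelated with variances at most $\sigma^2$. Then $\hat g_\Lambda=\sum_{k\in\Lambda}\langle y,\varphi_k\rangle_n\varphi_k$ satisfies*

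$$E\|\hat g_\Lambda-g\|^2\le D_\varphi(g,\Lambda)^2+(\sigma^2+1)|\Lambda|/n+\delta_n^2,$$

*where $\delta_n=0$ under (R) and $\delta_n=\max_i\operatorname{osc}_{T_i}g$ under (F).*

P r o o f. Under (R), $\langle y,\varphi_k\rangle_n$ is unbiased for $\langle g,\varphi_k\rangle$. Its variance is at most $n^{-1}(\sigma^2+1)\sum_i\int_{T_i}\varphi_k^2=(\sigma^2+1)/n$.

Under (F), the variance is at most $\sigma^2/n$ by the Schwarz inequality. The mean is $\langle\bar g,\varphi_k\rangle$, where $\bar g=g(t_i)$ on $T_i$. Since $\|\bar g-g\|\le\delta_n$, Bessel's inequality completes the proof. □

The next lemma passes from cosines to Legendre polynomials. It is proved in Appendix B.

**LEMMA 2.** *Let $A\ge1$ and $\|g\|\le1$, and suppose that*

$$|\Lambda_j|\le A\,2^{jd},\qquad D_e(g,\Lambda_j)\le A\,2^{-j\alpha},\qquad j=0,\dots,L. \tag{4}$$

*Put $g^*=\chi\cdot(g\circ\theta)$ and*

$$\Lambda^*=\bigcup_{j=0}^L\{k\ge0:\ |k-3m|\le2^{L-j}\text{ for some }m\in\Lambda_j\}.$$

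*Then $|\Lambda^*|\le6A\,2^{Ld}$ and $D_l(g^*,\Lambda^*)\le CA\,2^{-L\alpha}$, where $C$ depends only on $\alpha$ and $\chi$.*

From now on $L$ is defined by $2^L\le n^{1/(2\alpha+d)}<2^{L+1}$. Suppose that (4) holds for all $g=f\circ\Phi$, $f\in H(\alpha)$, with sets independent of $f$. In (2) let $w$ be the indicator of $\Lambda_L$. In (3) choose the $a_N$, by **A 1** of Appendix A, so that

$$\sum_Na_NR_N(s,t)=\sum_{k\in\Lambda^*}l_k(s)l_k(t).$$

Both estimators then have the form $u\circ\Psi$. For (2), $u$ is the cosine fit to $g$. For (3), it is the Legendre fit to $g^*$, composed with $\theta^{-1}$ on $I_1$. Lemmas 1 and 2 give

$$E\|u-g\|^2\le C(A^2\psi_n+\delta_n^2), \tag{5}$$

with $\delta_n$ computed for $g$ or $g^*$, respectively.

Let $\nu$ be the image of $\mu_d$ under $\Psi$. Since $\Phi\circ\Psi$ is the identity,

$$\int_{I_d}(u\circ\Psi-f)^2\,dx=\int_{I_1}(u-g)^2\,d\nu,\qquad \nu(T)\le\mu_d(\Phi(T)) \tag{6}$$

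for every interval $T$.

## 3. Estimation along self-similar curves

We use three conditions.

**M)** $\Phi$ preserves the Lebesgue measure, and $\Psi(\Phi(t))=t$ a.e.

**S)** (Self-similarity.) For some integer $B\ge2$ and $b=B^{1/d}$, there are only finitely many distinct functions among

$$\Phi_{J,m}(s)=b^J\big[\Phi\big((m+s)B^{-J}\big)-\Phi\big(mB^{-J}\big)\big],\quad |s|\le1,\qquad J\ge0,\ m\in\mathbb Z .$$

**G)** (Grid.) For infinitely many integers $M$ there is a positive integer $K\le CM^{1/d}$ such that the mean values of $\Phi$ over all the intervals $[m/M,(m+1)/M]$ belong to $K^{-1}\mathbb Z^d$.

Condition M) gives $\nu=\mu_1$. Condition S) makes $\Phi$ Hölder continuous with exponent $1/d$, so that $\nu\le C\mu_1$ by (6). Condition G) holds for every measure-preserving curve which, at infinitely many scales, fills the cubes of a regular partition one after another, in any order. The curves of **A 3** satisfy all three conditions.

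Let $p_*\le2$ be the infimum of those $p>0$ for which the Fourier coefficients of $P\circ\Phi$ lie in $\ell_p$ for every polynomial $P$. Define

$$\alpha_*=d\,(1/p_*-1/2).$$

**THEOREM 1.**

1) *Assume S) and $\alpha<\alpha_*$. With suitable weights, (2) and (3) have risk $O(\psi_n)$ under (R). The same holds under (F) if $\alpha(d-2)\le d$.*
2) *Assume M), (R) and $\alpha>\alpha_*$. There is a polynomial $f\in H(\alpha)$ for which no choice of weights in (2) gives MISE $O(\psi_n)$.*

P r o o f. *Part 1.* Fix $p$ with $p_*<p<2d/(2\alpha+d)$, and put $\alpha'=d(1/p-1/2)>\alpha$. Take a nonnegative $\eta\in C_c^\infty(-1,1)$ with $\sum_m\eta(s-m)=1$. Let $P_{J,m}$ be the Taylor polynomial of $f$ of degree $r$ at $\Phi(mB^{-J})$, and set

$$g_J(t)=\sum_{m\in\mathbb Z}\eta(B^Jt-m)\,P_{J,m}(\Phi(t)).$$

Then $\|g-g_J\|_\infty\le Cb^{-J\alpha}$. Put $h_0=g_0$ and, for $J\ge1$,

$$h_J=g_J-g_{J-1}=\sum_{m,m'}\eta(B^Jt-m)\,\eta(B^{J-1}t-m')\,(P_{J,m}-P_{J-1,m'})(\Phi(t)).$$

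Only pairs with $|m-Bm'|\le B$ contribute. For them, the coefficient of $(x-\Phi(mB^{-J}))^\beta$ in $P_{J,m}-P_{J-1,m'}$ is $O(b^{-J(\alpha-|\beta|)})$. Hence

$$h_J(t)=\sum_{\varphi\in\mathcal F}\sum_m v^{\varphi}_{J,m}\,\varphi(B^Jt-m),\qquad |v^\varphi_{J,m}|\le Cb^{-J\alpha}, \tag{7}$$

with coefficients of period $2B^J$ in $m$. Here $\mathcal F$ consists of the functions $\eta(s)\Gamma(s)^\beta$ and $\eta(s)\eta((s+j)/B)\Gamma(s)^\beta$, where $|j|\le B$, $|\beta|\le r$, and $\Gamma$ is one of the functions in S). Thus $\mathcal F$ is finite and independent of $J$ and $f$.

Write $\hat\varphi(\xi)=\int\varphi(s)e^{-2\pi \mathrm i\xi s}ds$ and $\gamma_j=\max_{\varphi\in\mathcal F}\sup_{[j,j+1]}|\hat\varphi|$, $j\in\mathbb Z$. Each $\varphi\in\mathcal F$ is a $C_c^\infty$ function multiplied by $(P\circ\Phi)((m_0+s)B^{-J_0})$, for some polynomial $P$ and some $J_0,m_0$. If $c_k$ are the Fourier coefficients of $P\circ\Phi$, then for every $M$

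$$|\hat\varphi(\xi)|\le C_M\sum_k|c_k|\,\big(1+|\xi-k/(2B^{J_0})|\big)^{-M}.$$

Therefore $\gamma\in\ell_p$, by subadditivity if $p\le1$ and by Young's inequality if $p>1$.

By (7), the coefficient of $e^{\pi\mathrm ikt}$ in $h_J$ equals

$$\sum_{\varphi\in\mathcal F}V_\varphi(k)\,\hat\varphi\Big(\frac k{2B^J}\Big),\qquad V_\varphi(k)=\frac1{2B^J}\sum_{m=0}^{2B^J-1}v^\varphi_{J,m}\,e^{-\pi\mathrm ikm/B^J}.$$

By Parseval's identity for $V_\varphi$, the coefficients in the block $\{k: j\le k/(2B^J)<j+1\}$ have $\ell_2$ norm at most $Cb^{-J\alpha}\gamma_j$. If we retain the $Z$ blocks with the largest $\gamma_j$, Stechkin's inequality bounds the $\ell_2$ norm of the rest by

$$Cb^{-J\alpha}\|\gamma\|_p\,Z^{1/2-1/p}\le Cb^{-J\alpha}Z^{-\alpha'/d}.$$

Fix $\tau\in(\alpha/\alpha',1)$. Given $J_1$, retain $Z=\lceil B^{\tau(J_1-J)}\rceil$ blocks of $h_J$ for each $J\le J_1$. This uses at most $CB^{J_1}$ frequencies, which do not depend on $f$. They approximate $g$ with error at most

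$$Cb^{-J_1\alpha}+C\sum_{J\le J_1}b^{-J\alpha-\alpha'\tau(J_1-J)}\le Cb^{-J_1\alpha}.$$

As $g$ is even, the cosines with indices $|k|$ do at least as well. Taking the least $J_1$ with $b^{J_1}\ge2^j$, we obtain (4) with a constant $A$.

Under (F), $\delta_n^2\le Cn^{-2\min(\alpha,1)/d}$, which is $O(\psi_n)$ when $\alpha(d-2)\le d$. Now apply (5), (6) and $\nu\le C\mu_1$.

*Part 2.* Here $p=2d/(2\alpha+d)<p_*$. Choose $p'\in(p,p_*)$ and a polynomial $f\in H(\alpha)$ such that the sequence $c_k=\langle f\circ\Phi,e_k\rangle$ is not in $\ell_{p'}$. The statistic $\langle y,e_k\rangle_n$ has mean $c_k$ and variance at least $\sigma^2/n$. Since $\nu=\mu_1$, the MISE is at least

$$\sum_k\big[(1-w_k)^2c_k^2+w_k^2\sigma^2/n\big]\ge\tfrac12\sum_k\min(c_k^2,\sigma^2/n). \tag{8}$$

If this is $O(\psi_n)=O(n^{p/2-1})$, then $\#\{k:c_k^2\ge\sigma^2/n\}=O(n^{p/2})$. This gives $c\in\ell_{p'}$, a contradiction. □

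In the plane, the frequencies can be selected from the data, without knowledge of $\alpha$ or of the spectrum of the curve.

**COROLLARY 1.** *Let $d=2$, assume S), let $t_i=(i-1/2)/n$, and let the errors be independent and Gaussian with known $\sigma$. Soft-threshold the coefficients $n^{-1}\sum_iy_ie_k(t_i)$, $0\le k<n$, at the level $\sigma\sqrt{2\log n/n}$. Invert this discrete cosine transform, and let $u$ be the step function taking the $i$th fitted value on $T_i$. Then $u\circ\Psi$ has risk $O(\psi_n\log n)$ for every $\alpha<\alpha_*$.*

P r o o f. The transform is orthogonal. Let $\bar c_k$ be the transform of $(g(t_i))$. By [6, Theorem 1],

$$E\|u-\bar g\|^2\le(2\log n+1)\Big(\sigma^2/n+\sum_{k<n}\min(\bar c_k^2,\sigma^2/n)\Big).$$

We have $\langle\bar g,e_k\rangle=\bar c_k\,\frac{\sin(\pi k/2n)}{\pi k/2n}$, and the last factor is at least $2/\pi$. With $\Lambda_L$ from the proof of Theorem 1, the sum is therefore at most

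$$\sigma^2|\Lambda_L|/n+C\big(D_e(g,\Lambda_L)+\delta_n\big)^2=O(\psi_n).$$

It remains to use $\|\bar g-g\|\le\delta_n$ and (6). □

We now estimate $\alpha_*$. By **A 3**, the classical curves are assembled from continuous functions $z\colon I_1\to\mathbb C$ with $z(0)=0$, $z(1)=1$ and

$$z\big((m+s)/B\big)=z(m/B)+b^{-1}\epsilon_m\,z(s),\qquad s\in I_1,\quad 0\le m<B, \tag{9}$$

where $\epsilon_m\in\{\pm1,\pm\mathrm i\}$. For such a function put

$$Q(v)=\sum_{m<B}\epsilon_me^{-2\pi\mathrm imv},\qquad Q_J(v)=\prod_{j=0}^{J-1}Q(B^jv),\qquad S_J(p)=\max_v\sum_{k=0}^{B^J-1}\big|Q_J(v+kB^{-J})\big|^p.$$

The following criterion is proved in Appendix B.

**LEMMA 3.** *Let $\Phi$ be a curve from* **A 3** *and $1/2<p\le1$. If each of its functions $z$ satisfies $S_J(p)<(bB)^{pJ}$ for some $J\ge1$, then $p_*\le p$.*

**THEOREM 2.**

1) *The planar Peano, Hilbert and Sierpiński curves have $p_*<1$, that is, $\alpha_*>1$. For Peano's original curve, $\alpha_*\ge\log_3 3.24>1.07$.*
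2) *For every $d\ge2$ and $\alpha<1+d/2$, the Peano curves of all sufficiently large odd bases have $\alpha_*>\alpha$.*

P r o o f. Let $d=2$, so that $B=b^2$. By Parseval's identity, $\sum_{k<B^2}|Q_2(v+kB^{-2})|^2=B^4$. The Schwarz inequality then gives $S_2(1)\le B^3=(bB)^2$.

Equality would require $|Q_2|=B$ on a whole coset of $B^{-2}\mathbb Z$. Since $Q_2(v+1/B)=Q(v+1/B)Q(Bv)$, the trigonometric polynomial $|Q(v)|^2-|Q(v+1/B)|^2$ would then have $B^2$ zeros in a period. But its degree is exactly $B-1$, as its extreme coefficient is

$$\epsilon_{B-1}\bar\epsilon_0\big(1-e^{-2\pi\mathrm i(B-1)/B}\big)\ne0.$$

So it has at most $2B-2<B^2$ zeros, and $S_2(1)<(bB)^2$. By continuity in $p$, Lemma 3 applies with some $p<1$.

For the Peano curve of base $b$ in any dimension,

$$Q(v)=\prod_{j=0}^{d-1}W(b^jv+v_j),\qquad W(v)=\sum_{m<b}e^{-2\pi\mathrm imv},\quad v_j\in\{0,1/2\}.$$

Put $s_b(p)=\max_v\sum_{k<b}|W(v+k/b)|^p$. In the sum defining $S_1(p)$, only the factor $j=0$ depends on the leading base-$b$ digit of $k$. Summing over this digit and repeating gives $S_1(p)\le s_b(p)^d$. Thus Lemma 3 applies whenever

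$$s_b(p)^d<b^{(d+1)p}. \tag{10}$$

For $b=3$ we have $|W(v)|=|1+2\cos2\pi v|$. The three numbers $1+2\cos2\pi(v+k/3)$ have sum 3. At most one of them is negative, and it is at least $-1$. Hence $s_3(1)\le5$, and $s_3(p)\le3(5/3)^p$ by concavity. For $d=2$, (10) therefore holds if $9.72^p>9$. This gives $\alpha_*\ge\log_39.72-1=\log_33.24$.

For general $b$ and $p<1$, the bound $|W(v)|\le\min\big(b,\,1/(2\operatorname{dist}(v,\mathbb Z))\big)$ gives

$$s_b(p)\le2b^p+2\sum_{j=1}^b\big(b/(2j)\big)^p\le4b/(1-p).$$

So (10) holds for any fixed $p\in(d/(d+1),1)$ when $b$ is large. The value $p=d/(d+1)$ corresponds to $\alpha=1+d/2$. □

**Remark 2.** Lebedev [11, Remark 1] asked whether the even periodic extension of Peano's curve has an absolutely convergent Fourier series. Part 1 shows that it does, as do those of the Hilbert and Sierpiński curves. For comparison, [10] gives the coefficient bound $O(1/|k|)$ for a space-filling curve of Rudin-Shapiro type.

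The limit $1+d/2$ cannot be raised by ordering the cubes more cleverly. Self-similarity is not assumed in the next result.

**THEOREM 3.** *If G) holds, then $\alpha_*\le1+d/2$. If M) also holds, then under (R) no choice of weights in (2) estimates $f(x)=x^{(1)}$ with MISE $O(n^{-\gamma})$, where $\gamma>(d+2)/(2d+2)$.*

P r o o f. Let $\sum_{k\in\mathbb Z}c_ke^{\pi\mathrm ikt}$ be the first coordinate of $\Phi$, and suppose that $c\in\ell_p$ for some $p<d/(d+1)$. This coordinate is not constant, so $c_{k_0}\ne0$ for some $k_0\ge1$.

Take $M$ and $K$ from G). Let $x_m\in K^{-1}\mathbb Z$ be the mean of the coordinate over $[m/M,(m+1)/M]$, and let $\zeta=e^{\pi\mathrm i/M}$. Then

$$X_k:=\frac1{2M}\sum_{m=0}^{2M-1}x_m\zeta^{-km}=\sum_{k'\equiv k\ (\mathrm{mod}\ 2M)}c_{k'}\int_0^1e^{\pi\mathrm ik's/M}ds .$$

Consequently $\sum_{k\bmod 2M}|X_k|^p\le\|c\|_p^p$. Also $X_{k_0}\to c_{k_0}$ as $M\to\infty$.

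For large $M$, therefore, $2MKX_{k_0}$ is a nonzero algebraic integer of $\mathbb Q(\zeta)$. The automorphisms of this field send it to the numbers $2MKX_{ak_0}$, where $a$ runs over the $\phi(2M)$ residues prime to $2M$. Their product is a nonzero rational integer. By the inequality of the arithmetic and geometric means,

$$\sum_a|X_{ak_0}|^p\ge\phi(2M)\,(2MK)^{-p}.$$

Each residue is of the form $ak_0$ for at most $k_0$ values of $a$. Since Euler's function satisfies $\phi(2M)\ge M/(C\log M)$, we get

$$k_0\|c\|_p^p\ge\frac{M^{1-p(d+1)/d}}{C\log M}\longrightarrow\infty ,$$

a contradiction. Thus $p_*\ge d/(d+1)$.

By (8), a MISE of order $n^{-\gamma}$ with $\gamma<1$ would put $c$ in $\ell_p$ for every $p>2(1-\gamma)$. This proves the second assertion. □

## 4. Extension to all orders of smoothness using lacunary curves

To pass $1+d/2$ we leave the grid. Let $2\le b_1\le b_2\le\cdots$ be integers. Define $\rho_1=\kappa_1=1$ and

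$$\rho_{j+1}=\rho_j/b_j,\qquad\kappa_{j+1}=(7b_j)^d\kappa_j,\qquad\kappa_{j,q}=(7b_j)^{q-1}\kappa_j,\quad q=1,\dots,d.$$

Then $\kappa_j\rho_j^d=7^{d(j-1)}$. The curve has coordinates

$$\Phi_q(t)=\frac{1+\sin\big(\pi U_q(t)/2\big)}2,\qquad U_q(t)=\sum_{j\ge1}\rho_j\cos(\pi\kappa_{j,q}t). \tag{11}$$

**LEMMA 4.** *The curve (11) maps $I_1$ onto $I_d$. On an interval of length $1/\kappa_{j+1}$, each $U_q$ varies by at most $5\rho_{j+1}$.*

P r o o f. Let $U_{j,q}$ be the sum of the first $j$ terms of $U_q$. The numbers $\rho_j\kappa_{j,q}$ at least double with $j$, so $|U'_{j,q}|\le7\rho_j\kappa_{j,q}$. Hence $U_{j,q}$ varies by at most $\rho_{j+1}$ on intervals of length $1/(7b_j\kappa_{j,q})$. Together with $|U_q-U_{j,q}|\le2\rho_{j+1}$, this proves the second assertion.

Fix $v\in[-1,1]^d$ and order the pairs $(j,q)$ lexicographically. Starting from $I_1$, we choose nested intervals of the form $[m/\kappa_{j,q},(m+1)/\kappa_{j,q}]$, one for each pair. Each splits into $7b_j$ intervals of the next kind.

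Suppose that $|v_q-U_{j-1,q}|\le\rho_j$ on the interval chosen for $(j,q)$. This is true for $j=1$. On that interval $\cos(\pi\kappa_{j,q}t)$ runs through $[-1,1]$, so $U_{j,q}=v_q$ at some point. Choose the next interval to contain this point. On it $|v_q-U_{j,q}|\le\rho_{j+1}$, which is the hypothesis needed later at the step $(j+1,q)$.

At the common point of all the intervals, $U_q=v_q$ for every $q$. □

Let $\Psi$ be any Borel right inverse of $\Phi$, for example $\Psi(x)=\min\Phi^{-1}(x)$. For $n\ge2$ put

$$J(n)=\min\{J:\ b_1\cdots b_J\ge n\}.$$

**THEOREM 4.** *Let $\Phi$ be given by (11). For every $\alpha>0$ there are weights for which (2) and (3) have, under (R), risk at most $C^{J(n)}\psi_n$. Moreover:*

1) *For any $\omega_n\to\infty$, the $b_j$ can be chosen independently of $\alpha$ so that this risk is $O(\omega_n\psi_n)$ for every $\alpha>0$.*
2) *If $d=2$ and $b_j=2^j$, the risk is at most $\psi_n\exp(C\sqrt{\log n})$ for every $\alpha>0$, also under (F).*

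P r o o f. Write $J=J(n)$, so that $\rho_{J+1}\le1/n$.

*Approximation.* Let $n^{-1/(2\alpha+d)}\le h\le1$. We have $g=F(U_1,\dots,U_d)$, where $F$ is $f$ composed with the sine map in (11). The Hölder norm of order $\alpha$ of $F$ on $\mathbb R^d$ is at most $C$. Dropping the terms $j>J$ from (11) changes $g$ by at most $Cn^{-\min(\alpha,1)}\le Ch^\alpha$.

Consider the function of $dJ$ variables

$$G(s)=F\Big(\sum_{j\le J}\rho_js_{j,1},\ \dots,\ \sum_{j\le J}\rho_js_{j,d}\Big),\qquad s_{j,q}\in[-1,1].$$

Its $r$th derivative in $s_{j,q}$ has Hölder constant at most $C\rho_j^\alpha$ in that variable. Apply in each variable $s_{j,q}$ the operator of **A 2**, with $M_j=r+\lceil\rho_j/h\rceil$. Each operator alone changes $G$ by at most $Ch^\alpha$ and has norm at most 3. By telescoping, their product changes $G$ by at most $C3^{dJ}h^\alpha$.

The result is a polynomial of degree at most $2M_j$ in $s_{j,q}$. Substituting $s_{j,q}=\cos(\pi\kappa_{j,q}t)$, we obtain $D_e(g,\Lambda(h))\le C^Jh^\alpha$, where

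$$\Lambda(h)=\Big\{\Big|\sum_{j\le J}\sum_{q\le d}m_{j,q}\kappa_{j,q}\Big|:\ m_{j,q}\in\mathbb Z,\ |m_{j,q}|\le2M_j\Big\}.$$

*Counting.* Let $j_0\le J$ be the last index with $\rho_{j_0}\ge h$. Then $M_j\le C\rho_j/h$ for $j\le j_0$, and $M_j=r+1$ for $j>j_0$. Note that $\rho_j\kappa_{j,q}\le\rho_{j+1}\kappa_{j+1}$ and that $\rho_j\kappa_j$ at least doubles with $j$.

Hence the terms with $j<j_0$, together with the term $(j_0,1)$, add up to an integer of modulus at most $C\rho_{j_0}\kappa_{j_0}/h$. Each of the other $d-1$ terms with $j=j_0$ takes at most $C\rho_{j_0}/h$ values. Each remaining term takes at most $4r+5$ values. Therefore

$$|\Lambda(h)|\le C^J\kappa_{j_0}\rho_{j_0}^d\,h^{-d}\le (7^dC)^Jh^{-d}.$$

After enlarging $C$, (4) holds with $\Lambda_j=\Lambda(2^{-j})$ and $A=C^J$. By (5),

$$E\|u-g\|^2\le\mathcal E:=C^J(\psi_n+\delta_n^2).$$

*Return to the cube.* We cannot assume that $\nu$ has a bounded density, so we compare it with $\mu_1$ at one fine scale. All indices in $\Lambda_L$ and $\Lambda^*$ are at most $Cn\kappa_{J+1}$. Parseval's identity for (2), and the last statement of **A 1** for (3), give

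$$E\|u'\|^2\le C(n\kappa_{J+1})^2(1+\mathcal E).$$

Divide $I_1$ into intervals $T$ of length $\Delta=1/\kappa_{2J+1}$. By Lemma 4 and (6),

$$\nu(T)\le C\rho_{2J+1}^d=C\,7^{2dJ}\Delta,\qquad(\operatorname{osc}_Tg)^2\le Cn^{-2\min(\alpha,1)}\le C\psi_n .$$

On each $T$,

$$\sup_T(u-g)^2\le\frac3\Delta\int_T(u-g)^2+3\Delta\int_T(u')^2+3(\operatorname{osc}_Tg)^2.$$

Multiplying by $\nu(T)$ and summing, we find

$$\int(u-g)^2d\nu\le C\,7^{2dJ}\big(\|u-g\|^2+\Delta^2\|u'\|^2\big)+C\psi_n .$$

The $b_j$ are nondecreasing, so $\kappa_{2J+1}/\kappa_{J+1}\ge(b_1\cdots b_J)^d\ge n^2$. Thus $\Delta^2E\|u'\|^2\le Cn^{-2}(1+\mathcal E)$, and by (6) the risk is at most $C^J(\psi_n+\delta_n^2)$. Under (R) this is the main assertion.

*Part 1.* Choose $b_j$ so large that $\omega_n\ge\exp((j+1)^2)$ for all $n\ge b_j$. If $J(n)=J\ge2$, then $n>b_{J-1}$, so $\omega_n\ge\exp(J^2)$. Hence $C^{J(n)}=O(\omega_n)$ for every $C$.

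*Part 2.* Here $J(n)\le C\sqrt{\log n}$ and $\log(1/\rho_j)/\log\kappa_{j+1}\to1/2$. By Lemma 4, $\Phi$ is Hölder continuous with every exponent $\gamma<1/2$. So $\delta_n^2\le Cn^{-2\gamma\min(\alpha,1)}$, which is $O(\psi_n)$ for $\gamma$ close to $1/2$. □

**Remark 3.** The results concern rates, and the constants may be large. The lower bounds are proved for (2) only. We leave open the end point $\alpha=\alpha_*$, whether the factor $\omega_n$ can be removed, and whether a curve satisfying M) can serve all $\alpha$.

## Appendix A

We collect the known facts used above.

**A 1.** (See [2], [19].) We have

$$R_N(s,t)=\sum_{k=0}^N\lambda_{kN}\,l_k(s)l_k(t),\qquad\lambda_{kN}=\prod_{j=1}^k\frac{N+1-j}{N+1+j}>0.$$

This system is triangular, so $l_k(s)l_k(t)$ is a linear combination of $R_0,\dots,R_k$.

The function $u_k(\vartheta)=\sqrt{\sin\vartheta}\;l_k((1-\cos\vartheta)/2)$ satisfies, on $(0,\pi)$,

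$$\mathcal Hu_k=(k+\tfrac12)^2u_k,\qquad\mathcal H=-\frac{d^2}{d\vartheta^2}-\frac1{4\sin^2\vartheta}.$$

By Legendre's equation, $\int_0^1s(1-s)P'(s)^2ds\le k(k+1)\|P\|^2$ for polynomials $P$ of degree at most $k$.

**A 2.** (Jackson, de la Vallée Poussin; see [3].) For $M>r$ there is a linear operator of norm at most 3 from $C[-1,1]$ into the polynomials of degree at most $2M$ with the following property. If $\varphi^{(r)}$ is Hölder continuous with exponent $\alpha-r$ and constant $H$, the operator changes $\varphi$ by at most $C_\alpha HM^{-\alpha}$ in the uniform norm.

**A 3.** (See [9], [12], [15].) The following curves satisfy M).

- *Peano curve of odd base $b\ge3$*, with $B=b^d$. The base-$b$ digits of $t$ are dealt cyclically to the $d$ coordinates. A digit $m$ is replaced by $b-1-m$ when the earlier digits of $t$ dealt to the other coordinates have an odd sum. The usual proofs for $b=3$ use only that $b$ is odd. The $q$th coordinate satisfies (9) with $\epsilon_m=(-1)^{\sum_{j\ne q}m_j}$, where $m_1,\dots,m_d$ are the digits of $m$.
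- *Hilbert curve*, with $B=4$. The functions $\Phi_1+\Phi_2$ and $\Phi_1-\Phi_2$ satisfy (9) with $\epsilon=(1,1,1,-1)$ and $\epsilon=(-1,1,1,1)$, respectively.
- *Sierpiński curve*, with $B=4$. In complex notation, $\Phi(t)=(1+\mathrm i)z(2t)$ for $t\le1/2$ and $\Phi(t)=(1+\mathrm i)(1-z(2t-1))$ for $t\ge1/2$. Here $z$ satisfies (9) with $\epsilon=(1,\mathrm i,-\mathrm i,1)$.

Condition S) follows by iterating (9), since products of the $\epsilon_m$ take at most four values. Condition G) holds because the mean values in question are centroids of cubes or triangles with vertices on a grid.

## Appendix B

P r o o f o f L e m m a 2. The size bound follows from $|\Lambda^*|\le\sum_{j\le L}3A\,2^{jd}2^{L-j}$ and $d\ge2$.

The map $g\mapsto g^*$ is bounded in $L_2(I_1)$. Let $\Omega_{km}=\langle e_m^*,l_k\rangle$ be its matrix. With $s=(1-\cos\vartheta)/2$ we have $\cos(\pi m\theta(s))=(-1)^m\cos3m\vartheta$. Hence, up to a bounded factor,

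$$\Omega_{km}=\int_0^\pi\eta(\vartheta)\cos(3m\vartheta)\,u_k(\vartheta)\,d\vartheta$$

for a fixed $\eta\in C_c^\infty(0,\pi)$. Now

$$(\mathcal H-9m^2)\big(\eta e^{\pm3\mathrm im\vartheta}\big)=(\mathcal H\eta\mp6\mathrm im\eta')\,e^{\pm3\mathrm im\vartheta}.$$

Iterating $M$ times and integrating by parts, we get from **A 1**

$$\big|(k+\tfrac12)^2-9m^2\big|^M|\Omega_{km}|\le C_M(1+m)^M.$$

Since $|(k+\frac12)^2-9m^2|\ge(1+|k-3m|)(1+m)/8$, it follows that

$$|\Omega_{km}|\le C_M(1+|k-3m|)^{-M}.$$

By Schur's test, the part of $\Omega$ with $|k-3m|>Z\ge1$ has operator norm at most $C_MZ^{1-M}$ for $M\ge2$.

Let $G_j$ be the projection of $g$ on the cosines indexed by $\Lambda_j$, with $G_{-1}=0$ and $\Lambda_{-1}=\emptyset$. Then

$$g=(g-G_L)+\sum_{j=0}^L(G_j-G_{j-1}).$$

The $j$th difference has norm at most $CA2^{-j\alpha}$ and spectrum in $\Lambda_j\cup\Lambda_{j-1}$. For $m$ in that spectrum and $k\notin\Lambda^*$ we have $|k-3m|>2^{L-j}$. Taking $M>\alpha+1$, we conclude that

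$$D_l(g^*,\Lambda^*)\le CA2^{-L\alpha}+CA\sum_{j\le L}2^{-j\alpha}\,2^{(1-M)(L-j)}\le CA2^{-L\alpha}.\qquad\square$$

P r o o f o f L e m m a 3. We have $Q_{J+J'}(v)=Q_J(v)Q_{J'}(B^Jv)$. In the sum defining $S_{J+J'}$, write $k=k'+B^{J'}k''$. The second factor does not depend on $k''$, so summing over $k''$ first gives $S_{J+J'}(p)\le S_J(p)S_{J'}(p)$. By the hypothesis,

$$\sum_{J\ge0}(bB)^{-pJ}S_J(p)<\infty. \tag{12}$$

Let $z_J$ be the piecewise linear interpolant of $z$ at the points $mB^{-J}$. Extend $z-z_0$ and all the differences $z_{J+1}-z_J$ by zero outside $I_1$. The function $\varphi=z_1-z_0$ is continuous and piecewise linear, so $|\hat\varphi(\xi)|\le C(1+|\xi|)^{-2}$. Iterating (9) gives

$$z_{J+1}(t)-z_J(t)=b^{-J}\sum_{m=0}^{B^J-1}\epsilon^{(J)}_m\varphi(B^Jt-m),$$

where $\epsilon_m^{(J)}$ is the product of the $\epsilon$'s over the $J$ base-$B$ digits of $m$. The Fourier transform of this function is

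$$(bB)^{-J}Q_J(\xi B^{-J})\,\hat\varphi(\xi B^{-J}).$$

Sum the $p$th power of its modulus over a coset of $\mathbb Z$, in groups of $B^J$ consecutive points. Since $2p>1$, the result is at most $C(bB)^{-pJ}S_J(p)$. As $z_J\to z$ uniformly and $p\le1$, (12) shows that the Fourier transform of $z-z_0$ is $p$-summable over every coset of $\mathbb Z$.

By **A 3**, each coordinate of $\Phi$ on the period $[-1,1]$ is the sum of two parts. One is an even, continuous, piecewise linear function, whose coefficients are $O(k^{-2})$. The other is a finite linear combination of functions $(z-z_0)(\pm t)$, $(z-z_0)(\pm2t-j)$ with $j\in\{0,1\}$, and their conjugates. So each coordinate has its Fourier coefficients in $\ell_p$. For $p\le1$ the space $\ell_p$ is closed under convolution, and the same therefore holds for every $P\circ\Phi$. □
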